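\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\QED}{$\Box$}
\newcommand{\eq}{\triangleq}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{{\mathcal{U}}}
\newcommand{\B}{{\mathcal{B}}}
\newcommand{\T}{{\mathcal{T}}}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}

\title{\LARGE \bf A Short Proof of the Equivalence of\\
Maximum-Hands-Off and $L^1$-Optimal Control under Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we simplify the proof of a theorem of Nagahara, Quevedo and Ne\v{s}i\'{c} on control-affine plants with bounded inputs. The theorem states that if the $L^1$-optimal control problem is normal and has a solution, then its solutions are exactly the maximum-hands-off controls. We compare the two costs through level sets of the switching functions, and both inclusions then follow from one chain of inequalities. No formula for the optimal control and no description of its switching structure is needed. Without normality, the same chain bounds the excess support of an $L^1$-optimal control by its weighted singular time. Examples show that this bound is sharp and clarify the hypotheses.
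\end{abstract}

\section{Introduction}
In many control systems, it pays to leave an actuator switched off for as long as possible. An engine at rest burns no fuel, and an idle input needs no communication. Nagahara, Quevedo and Ne\v{s}i\'{c} \cite{NQN13} formalized this aim as \emph{maximum-hands-off control}, which minimizes the length of the support, or $L^0$ ``norm,'' of the input. See \cite{Survey} for a recent survey.

The $L^0$ cost is neither convex nor continuous, so one would like to replace it by the $L^1$ cost of classical \emph{minimum-fuel} control \cite{AthFal}. The main theorem of \cite{NQN13} (Theorem~5 there, and Theorem~8 in the journal version \cite{NQN16}) justifies this for control-affine plants with bounded inputs. If the $L^1$ problem is normal and solvable, then the two problems have the same solutions.

The original proof goes through the structure of the optimal control. One expresses the control by a set-valued dead-zone function and deduces that it is ``bang-off-bang,'' that is, piecewise constant with values $0,\pm1$. One then evaluates both costs on it and proves the two inclusions in turn. The later proofs known to us also start from a three-valued optimal control. They include those of Ikeda and Nagahara \cite{IkeNag14,IkeNag15} for linear plants, of Ganguly and Kashima \cite[Theorem~3.6]{GanKas} for uncertain linear plants, and of Wachsmuth \cite[Theorem~2.5]{Wac}, who proves one inclusion for penalized problems.

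In this article, we measure level sets of the switching function $w$ instead of determining the support of the control. For a threshold $c$, the closed set $\{|w|\geq c\}$ bounds the $L^0$ cost from above, and the set $\{|w|>c\}$ bounds the $L^1$ cost from below. Under normality these sets have equal measure, and the theorem becomes a single chain of inequalities. This removes the control formula, the piecewise constancy, and the separate argument for the converse. It also takes care of the closure in the definition of the support in \cite{NQN13}, for which three-valuedness alone is not enough. The arguments in \cite{IkeNag15,GanKas,Wac} use a definition without the closure.

The original proof is not long, and our contribution is a shorter route through known ingredients. The two pointwise observations that we use belong to the classical minimum-fuel analysis \cite[Sec.~6-13]{AthFal}. The last two inequalities of our chain are those of \cite{NQN13}, and are also chained together in \cite{IkeNag15,GanKas}.

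The article is arranged as follows. Sections~\ref{sec:preliminaries} and~\ref{sec:problems} fix the notation and the two problems, and Section~\ref{sec:L1} recalls what normality means. Section~\ref{sec:main} contains the theorem and its whole proof, which does not depend on the later sections. Section~\ref{sec:singular} describes what remains true without normality. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}
Let $\mu$ be the Lebesgue measure. Signals are measurable functions on $[0,T]$, identified when they agree almost everywhere (a.e.). We abbreviate $\{t\in[0,T]:|w(t)|\geq c\}$ to $\{|w|\geq c\}$, and similarly for other level sets.

The support $\supp(u)$ is the smallest closed set outside which $u=0$ a.e. In other words, it is the closure of $\{u\neq0\}$, as in \cite{NQN13}, with values on null sets disregarded, as specified in \cite[footnote~4]{NQN16}. We put
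\[
 \|u\|_{L^0}\eq\mu\bigl(\supp(u)\bigr),\qquad
 \|u\|_{L^1}\eq\int_0^T|u(t)|\,dt.
\]
Directly from these definitions,
\begin{align}
 \|u\|_{L^0}&\leq\mu(K) &&\text{if $K$ is closed and $u=0$ a.e.\ outside $K$},
 \label{eq:closed}\\
 \|u\|_{L^1}&\leq\|u\|_{L^0} &&\text{if $|u|\leq1$}.
 \label{eq:L1L0}
\end{align}

\section{Optimal Control Problems}
\label{sec:problems}
Fix $T>0$ and $\vc{x}_0\in\R^n$. The plant is
\begin{equation}
 \dot{\vc{x}}(t)=\vc{f}\bigl(\vc{x}(t)\bigr)+\sum_{i=1}^m\vc{g}_i\bigl(\vc{x}(t)\bigr)u_i(t),
 \qquad \vc{x}(0)=\vc{x}_0,
 \label{eq:plant}
\end{equation}
where $\vc{f},\vc{g}_i:\R^n\to\R^n$ are continuously differentiable, with Jacobians $\vc{f}',\vc{g}_i'$. Let $\B$ be the set of measurable maps $\vc{u}=[u_1,\dots,u_m]^\top$ from $[0,T]$ to $[-1,1]^m$. A control $\vc{u}\in\B$ is \emph{admissible} if the solution of \eqref{eq:plant} exists on $[0,T]$ and $\vc{x}(T)=\vc{0}$. The admissible controls form the set $\U$. Given weights $\lambda_1,\dots,\lambda_m>0$, the two problems of \cite{NQN13} are the following.

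\begin{problem}[Maximum-Hands-Off Control]
\label{prob:MHO}
Minimize $J_0(\vc{u})\eq\sum_{i=1}^m\lambda_i\|u_i\|_{L^0}$ over $\U$.
\end{problem}

\begin{problem}[$L^1$-Optimal Control]
\label{prob:L1}
Minimize $J_1(\vc{u})\eq\sum_{i=1}^m\lambda_i\|u_i\|_{L^1}$ over $\U$.
\end{problem}

We write $\U_0^\ast$ and $\U_1^\ast$ for their respective solution sets.

\section{Review of $L^1$-Optimal Control}
\label{sec:L1}
Normality is a condition on the costate of an optimal control, and this section only recalls the definitions involved. The Hamiltonian of Problem~\ref{prob:L1} is
\[
 H=\eta\sum_{i=1}^m\lambda_i|u_i|
   +\vc{p}^\top\Bigl(\vc{f}(\vc{x})+\sum_{i=1}^m\vc{g}_i(\vc{x})u_i\Bigr).
\]
Let $\vc{u}^\ast\in\U_1^\ast$ have trajectory $\vc{x}^\ast$. A \emph{multiplier} of $\vc{u}^\ast$ is a nonzero pair $(\eta,\vc{p})$, consisting of a number $\eta\geq0$ and an absolutely continuous costate $\vc{p}$, with two properties. First,
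\begin{equation}
 \dot{\vc{p}}=-A^\top\vc{p},\qquad
 A\eq\vc{f}'(\vc{x}^\ast)+\sum_{i=1}^m u_i^\ast\,\vc{g}_i'(\vc{x}^\ast).
 \label{eq:adjoint}
\end{equation}
Second, $\vc{u}^\ast(t)$ minimizes $H$ over $[-1,1]^m$ for a.e.\ $t$. The inputs enter $H$ in separate terms, so this says that for each $i$ and a.e.\ $t$,
\begin{equation}
 u_i^\ast(t)\ \text{ minimizes }\ h_i(t,v)\eq\eta\lambda_i|v|+w_i(t)v\ \text{ over } v\in[-1,1].
 \label{eq:min}
\end{equation}
Here $w_i(t)\eq\vc{g}_i(\vc{x}^\ast(t))^\top\vc{p}(t)$ is the \emph{switching function}, which is continuous in $t$.

\begin{defn}[Normality]
\label{defn:normal}
Problem~\ref{prob:L1} is \emph{normal} if each of its solutions has a multiplier for which the sets $\T_i\eq\{|w_i|=\eta\lambda_i\}$, $i=1,\dots,m$, are countable.
\end{defn}

In \cite[Definition~4]{NQN13}, an optimal control is taken together with a costate for $\eta=1$, and the same countability is required. Allowing any $\eta\geq0$ only weakens the hypothesis. Section~\ref{sec:examples} shows that the existence of the costate has to be read as part of that definition.

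\section{Maximum-Hands-Off Control and $L^1$-Optimal Control}
\label{sec:main}
We now prove the theorem of \cite{NQN13} from the definitions above.

\begin{thm}
\label{thm:main}
If Problem~\ref{prob:L1} is normal and has a solution, then $\U_0^\ast=\U_1^\ast$.
\end{thm}

\noindent{\bf Proof.}
Take any $\vc{u}^\ast\in\U_1^\ast$, with a multiplier as in Definition~\ref{defn:normal}. Where $|w_i|<\eta\lambda_i$, the function $h_i(t,\cdot)$ in \eqref{eq:min} is positive except at $0$, so $u_i^\ast=0$ a.e.\ there. Where $|w_i|>\eta\lambda_i$, it is strictly monotone, so $|u_i^\ast|=1$ a.e.\ there. Since $\{|w_i|\geq\eta\lambda_i\}$ is closed and $\mu(\T_i)=0$, we obtain from \eqref{eq:closed} and \eqref{eq:L1L0}, for every $\vc{u}\in\U$,
\begin{equation}
 J_0(\vc{u}^\ast)
 \leq\sum_{i=1}^m\lambda_i\,\mu\{|w_i|\geq\eta\lambda_i\}
 =\sum_{i=1}^m\lambda_i\,\mu\{|w_i|>\eta\lambda_i\}
 \leq J_1(\vc{u}^\ast)\leq J_1(\vc{u})\leq J_0(\vc{u}).
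 \label{eq:chain}
\end{equation}
Hence $\vc{u}^\ast\in\U_0^\ast$. If $\vc{u}\in\U_0^\ast$, the two ends of \eqref{eq:chain} are equal, so $J_1(\vc{u})=J_1(\vc{u}^\ast)$ and $\vc{u}\in\U_1^\ast$.
\hfill\QED

\begin{rem}[Variants]
The proof needs only $\mu(\T_i)=0$, which is the form of normality used in \cite{IkeNag15}. It is unchanged if $\|u\|_{L^0}$ is defined as $\mu\{u\neq0\}$, since \eqref{eq:closed} and \eqref{eq:L1L0} still hold. It also applies if controls are defined pointwise, the support is the literal closure of $\{u\neq0\}$, and \eqref{eq:min} is required at every $t$. In that case $u_i^\ast$ vanishes everywhere outside the closed set $\{|w_i|\geq\eta\lambda_i\}$.
\end{rem}

\section{$L^1$-Optimal Control without Normality}
\label{sec:singular}
In the previous section, the multiplier came from the hypothesis. Without normality, its existence is a case of Pontryagin's minimum principle. We include a direct proof, so that no result of this article relies on that principle. The method, convex variations followed by separation, is classical; see \cite{IofTih}, and see \cite{Kor,DmiOsm} for finite-dimensional reductions of the general principle.

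We use the differentiable dependence of solutions on inputs \cite[Chap.~2, Theorem~1]{Son}. Namely, the end-point map $E:\vc{u}\mapsto\vc{x}(T)$ of \eqref{eq:plant} is defined and continuously differentiable on an $L^\infty$ neighborhood of any $\vc{u}^\ast\in\U$. Its derivative $L$ at $\vc{u}^\ast$ is given by
\begin{equation}
 L\vc{d}=\vc{y}(T),\qquad
 \dot{\vc{y}}=A\vc{y}+\sum_{i=1}^m\vc{g}_i(\vc{x}^\ast)d_i,\qquad \vc{y}(0)=\vc{0}.
 \label{eq:variation}
\end{equation}

\begin{lem}
\label{lem:multiplier}
Every $\vc{u}^\ast\in\U_1^\ast$ has a multiplier, possibly with $\eta=0$.
\end{lem}

\noindent{\bf Proof.}
The set
\[
 C\eq\bigl\{\bigl(a,\,L(\vc{v}-\vc{u}^\ast)\bigr):\ \vc{v}\in\B,\ a\geq J_1(\vc{v})-J_1(\vc{u}^\ast)\bigr\}\subset\R\times\R^n
\]
is convex and contains the origin. Suppose that the origin is an interior point. Then there are $\vc{v}_0,\dots,\vc{v}_n\in\B$ with $J_1(\vc{v}_j)<J_1(\vc{u}^\ast)$ such that the vectors $\vc{b}_j\eq L(\vc{v}_j-\vc{u}^\ast)$ are affinely independent and sum to $\vc{0}$. For small $\vc{\theta}\in\R^{n+1}$, put
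\[
 \vc{u}_{\vc{\theta}}\eq\vc{u}^\ast+\sum_{j=0}^n\theta_j(\vc{v}_j-\vc{u}^\ast),\qquad
 F(\vc{\theta})\eq\Bigl(\sum_{j=0}^n\theta_j,\ E(\vc{u}_{\vc{\theta}})\Bigr).
\]
We have $F(\vc{0})=\vc{0}$. The matrix $F'(\vc{0})$ has columns $(1,\vc{b}_j)$, so it is invertible and maps $\vc{1}=(1,\dots,1)$ to $(n+1,\vc{0})$. By the inverse function theorem, the equation $F(\vc{\theta})=((n+1)s,\vc{0})$ has a solution $\vc{\theta}=s\vc{1}+o(s)$ as $s\to0$. For small $s>0$, the control $\vc{u}_{\vc{\theta}}$ is then a convex combination of $\vc{u}^\ast,\vc{v}_0,\dots,\vc{v}_n$ with positive weights, and $E(\vc{u}_{\vc{\theta}})=\vc{0}$. Thus $\vc{u}_{\vc{\theta}}\in\U$, and $J_1(\vc{u}_{\vc{\theta}})<J_1(\vc{u}^\ast)$ by convexity. This contradicts optimality.

Therefore $C$ has a supporting hyperplane at the origin: some $(\eta,\vc{\nu})\neq0$ satisfies $\eta a+\vc{\nu}^\top\vc{b}\geq0$ for all $(a,\vc{b})\in C$. Since $(1,\vc{0})\in C$, we have $\eta\geq0$. Let $\vc{p}$ solve \eqref{eq:adjoint} with $\vc{p}(T)=\vc{\nu}$. By \eqref{eq:variation}, $\frac{d}{dt}(\vc{p}^\top\vc{y})=\sum_i w_id_i$, so $\vc{\nu}^\top L\vc{d}=\sum_i\int_0^T w_id_i\,dt$. The supporting inequality now gives
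\[
 \sum_{i=1}^m\int_0^T\Bigl(h_i\bigl(t,v_i(t)\bigr)-h_i\bigl(t,u_i^\ast(t)\bigr)\Bigr)dt\geq0,
 \qquad\forall\,\vc{v}=[v_1,\dots,v_m]^\top\in\B.
\]
Fix $i$ and a rational $c\in[-1,1]$. Obtain $\vc{v}$ from $\vc{u}^\ast$ by changing $u_i^\ast(t)$ to $c$ wherever $h_i(t,c)<h_i(t,u_i^\ast(t))$. The inequality shows that these times form a null set. Taking the union over all such $c$ and using the continuity of $h_i(t,\cdot)$, we obtain \eqref{eq:min}.
\hfill\QED

\medskip
In particular, Theorem~\ref{thm:main} also holds if normality is taken to mean that the sets $\T_i$ are countable for \emph{every} multiplier of every solution, including those with $\eta=0$. With no assumption on the sets $\T_i$, we have the following estimate.

\begin{prop}[Excess support]
\label{prop:gap}
For every $\vc{u}^\ast\in\U_1^\ast$ and every multiplier of $\vc{u}^\ast$,
\[
 J_0(\vc{u}^\ast)-\inf_{\vc{u}\in\U}J_0(\vc{u})\leq\sum_{i=1}^m\lambda_i\,\mu(\T_i).
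\]
\end{prop}

\noindent{\bf Proof.}
The inequalities in \eqref{eq:chain} hold for any multiplier, and the two sums there differ by $\sum_i\lambda_i\mu(\T_i)$.
\hfill\QED

\section{Examples}
\label{sec:examples}
Throughout this section, $m=1$ and $\lambda_1=1$.

We first show that three-valuedness does not by itself make the two costs equal. Let $u$ be the indicator function of a dense open subset of $[0,T]$ of measure less than $T$. Every subinterval meets this set in positive measure, so $\|u\|_{L^0}=T>\|u\|_{L^1}$. A proof that evaluates the closed support from the values of the control thus needs further information, such as the piecewise constancy noted in \cite[Sec.~4]{NQN13}. In \eqref{eq:chain}, the continuity of $w_i$ suffices.

We next show that Proposition~\ref{prop:gap} is sharp, using the integrator $\dot{x}=u$ (compare \cite[Example~6]{CNQR}). Let $T=1$ and $x_0=-\varepsilon$ with $0<\varepsilon<1$. Every admissible control has integral $\varepsilon$, so $J_0\geq J_1\geq\varepsilon$ on $\U$. The indicator function of $[0,\varepsilon]$ attains $J_0=\varepsilon$. The constant control $u^\ast=\varepsilon$ is $L^1$-optimal, with $J_0(u^\ast)=1$, multiplier $(\eta,p)=(1,-1)$, and $\T_1=[0,1]$. The estimate reads $1-\varepsilon\leq1$, so its right-hand side cannot be multiplied by any universal constant less than $1$.

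Finally, we show that normality must include the existence of the multiplier. Let $T=4$ and
\[
 y_a(t)\eq\tfrac14\min\{t,\,4-t\},\qquad y_b(t)\eq\min\{t,\,1,\,4-t\}.
\]
These functions vanish at $0$ and $4$, and $y_a<y_b$ in between. Their graphs over $[0,4]$ consist of five segments in total. Let $\varphi:\R^2\to[0,\infty)$ be the product of the squared distances to these segments. It is continuously differentiable, its zero set is the union of the two graphs, and its gradient vanishes there. Consider the plant
\[
 \dot{x}_1=1,\qquad \dot{x}_2=u,\qquad \dot{x}_3=\varphi(x_1+4,\,x_2),\qquad
 \vc{x}_0=[-4,0,0]^\top.
\]
The condition $x_3(4)=0$ keeps $(t,x_2(t))$ on the graphs, so by continuity $x_2=y_a$ or $x_2=y_b$. Hence $\U=\{\dot{y}_a,\dot{y}_b\}$, and
\[
 J_1(\dot{y}_a)=1,\qquad J_0(\dot{y}_a)=4,\qquad J_1(\dot{y}_b)=J_0(\dot{y}_b)=2.
\]
Thus $\U_1^\ast=\{\dot{y}_a\}$ and $\U_0^\ast=\{\dot{y}_b\}$ are disjoint. For the control $\dot{y}_a$ we have $A=0$, so the switching function $w_1$ of any multiplier is constant. By \eqref{eq:min}, both $v=\frac14$ and $v=-\frac14$ minimize $\eta|v|+w_1v$, which forces $\eta=w_1=0$. The condition ``$\T_1$ is countable for every multiplier with $\eta=1$'' therefore holds vacuously, while the conclusion of Theorem~\ref{thm:main} fails.

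\section{Conclusion}
\label{sec:conclusion}
We have derived the equivalence of maximum-hands-off and $L^1$-optimal control, for normal and solvable problems, from one chain of inequalities. Once the multiplier is given, normality serves only to equate the measures of two level sets of each switching function. When it fails, the weighted difference of these measures bounds how far an $L^1$-optimal control can be from the sparsest.

\end{document}
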